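# STEPPING FROM THE NEAREST POINT: A SHORT PROOF OF STATIONARY ACCURACY FOR LANGEVIN SAMPLING ON LEARNED MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Langevin sampler that knows its manifold only approximately makes two errors: it leaves the manifold, and it moves incorrectly along it. Anonymous (2026) bounds both errors at stationarity for three discretizations with step size $h$. In particular, a pathwise curvature correction reduces the discretization part of the first error from $O(\sqrt h)$ to $O(h)$. We give a short proof of the full theorem. To bound the distance to the manifold, we compare the next iterate with the point obtained by taking the same step from the nearest manifold point and then projecting. One Taylor expansion in a scalar variable, used twice, then controls both errors for all three schemes. The proof also removes the lower threshold on the landing strength and gives constants that do not depend on that strength.

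## 1 INTRODUCTION

Manifold Langevin sampling aims to draw from a Gibbs measure

$$\mu(\mathrm dx)\propto e^{-\beta U(x)}\,\mathrm{vol}_{\mathcal M}(\mathrm dx),\qquad \beta>0, \tag{1}$$

on a compact manifold $\mathcal M\subset\mathbb R^d$, by discretizing the diffusion with generator

$$\mathcal Lu=-\langle\nabla_{\mathcal M}U,\nabla_{\mathcal M}u\rangle+\beta^{-1}\Delta_{\mathcal M}u. \tag{2}$$

When $\mathcal M$ is learned from data, its nearest-point projection $\pi$, its tangent spaces and its curvature are all known with error.

**The stationary accuracy theorem.** Anonymous (2026) studies three discretizations in this setting. The $\pi$-scheme applies the learned projection after every step. The HL-scheme instead adds a mean-curvature drift and a *landing* drift of strength $\ell$ toward the manifold. The IIL-scheme, introduced in that paper, replaces the mean curvature by the second fundamental form along the realized noise. The main theorem there (Theorem 3, made precise as Theorems 33 and 34) bounds the stationary distance to $\mathcal M$, the generator error and the weak bias of each scheme.

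Most of the original proof concerns the distance. It expands the residual $\mathsf r(x)=x-\pi(x)$ about the current iterate, which lies off the manifold. This is done first for exact geometry, and a second expansion carries the geometric errors through the result. The expansion produces terms that compete with the landing drift, so $\ell$ must exceed a geometric threshold. The generator error requires further expansions.

**Stepping from the nearest point.** The residual of the next iterate need not be computed, because any point of $\mathcal M$ gives an upper bound on the distance. Write the next iterate as $y+S$, where $y$ is the current state $x$ after the deterministic landing move and $S$ is the random step. Let $p=\pi(x)$. Choosing the point $\pi(p+S)\in\mathcal M$ gives

$$\operatorname{dist}(y+S,\mathcal M)\le\|y+S-\pi(p+S)\|=\big\|\underbrace{(y-p)}_{\text{contracted offset}}+\underbrace{\mathsf r(p+S)}_{\text{error of a step from }\mathcal M}\big\|. \tag{3}$$

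The first term is deterministic and carries the contraction. The second needs an expansion only at a point of $\mathcal M$, and its bound does not involve the current offset. Squaring (3) gives the stationary estimate.

**Contributions.**

- **A direct distance bound.** Inequality (3) replaces the off-manifold residual expansion, its perturbation analysis and the two scheme-specific recursions.
- **One expansion for all estimates.** A single lemma handles the geometric errors and the noise truncation. Applied to $\mathsf r$, it bounds the second term of (3). Applied to a test function, it bounds the generator error.
- **A slightly stronger theorem.** The bounds hold for every $0<\ell\le1/h$, with constants independent of $\ell$.

The only substantial result we quote is classical Schauder theory for the Poisson equation, which the original proof also quotes.

### 1.1 Related Work

**Stationary bias through Poisson equations.** This method is due to Mattingly et al. (2010). It was developed on manifolds by Zhang (2020), Sharma & Zhang (2021) and Bharath et al. (2025). Cancelling odd Taylor terms by symmetry of the noise is standard in these analyses. The nearest-point projection is a second-order retraction (Absil & Malick, 2012), and such retractions reproduce the Laplace–Beltrami operator (Schwarz et al., 2025). Lemma 7 reproves what we need of these two facts.

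**Staying near a manifold.** Landing was developed for optimization (Ablin & Peyré, 2022) and for sampling (Zhang et al., 2022; Jeon et al., 2025). Kharitenko et al. (2025) control the distance to $\mathcal M$ along a deterministic landing flow with learned projections. Closest in spirit to (3), Armstrong & King (2022) bound this distance over a finite horizon by comparing an approximate scheme with one that remains on $\mathcal M$. Our comparison restarts from the nearest point at every step, so it needs no stability estimate for a second trajectory. Measuring the mean and the mean square of a one-step error on different scales goes back to Milstein (1987).

**Relation to the original analysis.** The schemes, their localization and the rates are due to Anonymous (2026), whose proof is the only earlier one we know. We keep three short arguments from it and prove them again: the bias decomposition, the use of test functions that are constant along normal fibers, and the treatment of the final hard projection. What is new is the use of (3) and the resulting reduction to one expansion.

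## 2 PRELIMINARIES AND NOTATION

Write $\mathsf d(x)=\operatorname{dist}(x,\mathcal M)$ and $\mathcal T_\tau=\{\mathsf d<\tau\}$. Throughout, $\xi\sim\mathcal N(0,I_d)$. The symbols $\mathbb E$ and $\|\cdot\|_{L^2}$ refer to $\xi$, with the current state fixed.

**Assumption 1** (Regularity). $\mathcal M$ is a compact, connected $C^5$ submanifold without boundary. On some tube $\mathcal T_\tau$, the projection $\pi$ is single-valued, and $\pi$ and $U$ are $C^4$.

For $p\in\mathcal M$, the orthogonal projector onto $T_p\mathcal M$ is $P(p)=D\pi(p)$, and $N(p)=I-P(p)$. For tangent $w$ and an orthonormal tangent basis $(e_j)$, set

$$\mathrm{II}_p(w,w)=-N(p)DP(p)[w]w,\qquad H(p)=-\textstyle\sum_j\mathrm{II}_p(e_j,e_j). \tag{4}$$

Hats denote learned approximations. Given a state $x$, we abbreviate

$$p=\pi(x),\quad \hat p=\hat\pi(x),\quad P=P(p),\quad \hat P=\hat P(\hat p),\quad v=P\xi,\quad \hat v=\hat P\xi.$$

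**Assumption 2** (Inexact geometry and localization). Fix $C_0<\infty$, $\gamma\in(0,\frac12)$ and radii with

$$0<2\varepsilon_{\pi,0}<\rho_0<\rho_1,\qquad \rho_1+\varepsilon_{\pi,0}<\tau_\star<\tau.$$

Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\rho_0]$ and to $0$ on $[\rho_1,\infty)$. The learned maps are continuous, and for every $x\in\mathcal K:=\{\mathsf d\le\tau_\star\}$,

$$\begin{aligned}&\|\hat p-p\|\le\varepsilon_\pi\le\varepsilon_{\pi,0},&&\|\hat P-P\|_{\rm op}\le\varepsilon_P,\\&\|\hat H(\hat p)-H(p)\|\le\varepsilon_H,&&\|\widehat{\mathrm{II}}_{\hat p}(\hat v,\hat v)-\mathrm{II}_p(v,v)\|_{L^2}\le\varepsilon_{\mathrm{II}}.\end{aligned}$$

Moreover, $\|\hat P\|_{\rm op}\le C_0$, $\|\hat H(\hat p)\|\le C_0$ and $\|\widehat{\mathrm{II}}_{\hat p}(w,w)\|\le C_0\|w\|^2$.

These conditions are contained in Assumptions 1, 5 and 7 of Anonymous (2026).

### 2.1 The three schemes in a common form

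We absorb both localization factors into a random step length:

$$t=\sqrt h\,\theta\,\mathbf 1\{\|\xi\|\le\sqrt d+h^{-\gamma}\},\qquad \theta=\vartheta(\|x-\hat p\|).$$

The landed state and the random step are

$$y=x+\ell h(\hat p-x),\qquad S=t\hat A+t^2\hat B. \tag{5}$$

The learned coefficients and their exact counterparts are

$$\begin{aligned}\hat A&=\sqrt{2/\beta}\;\hat v,&\hat B&=-\hat P\nabla U(\hat p)+\beta^{-1}\hat n,\\ A&=\sqrt{2/\beta}\;v,&B&=-P\nabla U(p)+\beta^{-1}n.\end{aligned}$$

The curvature terms $\hat n,n$, the next state $x^+$ and the total geometric error $\varepsilon$ depend on the scheme.

| Scheme | $\hat n$ | $n$ | $x^+$ | $\varepsilon$ |
|---|---|---|---|---|
| $\pi$ | $0$ | $0$ | $\hat\pi(y+S)$ | $\varepsilon_\pi+\varepsilon_P$ |
| HL | $\hat H(\hat p)$ | $H(p)$ | $y+S$ | $\varepsilon_\pi+\varepsilon_P+\varepsilon_H$ |
| IIL | $-\widehat{\mathrm{II}}_{\hat p}(\hat v,\hat v)$ | $-\mathrm{II}_p(v,v)$ | $y+S$ | $\varepsilon_\pi+\varepsilon_P+\varepsilon_{\mathrm{II}}$ |

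For the $\pi$-scheme we set $\ell=0$, so that $y=x$. For the other two we take $0<\ell\le1/h$. These are exactly the localized transitions (27)–(30) of Anonymous (2026).

### 2.2 Measures of stationary error

Fix $\alpha\in(0,1)$. Let $\mathcal F$ be the unit ball of $C^{2,\alpha}(\mathcal K)$, whose norm is the infimum of the $C^{2,\alpha}$ norms of extensions to a fixed neighborhood of $\mathcal K$. For a law $\nu$ on $\mathcal K$, the weak bias is

$$\operatorname{dist}_{\mathcal F}(\nu,\mu)=\sup_{g\in\mathcal F}|\nu(g)-\mu(g)|.$$

For $g\in\mathcal F$, let $u_g$ solve $\mathcal Lu_g=g-\mu(g)$ on $\mathcal M$ with $\mu(u_g)=0$ (see Fact 8). The discrete generator is $\mathcal L_hf(x)=h^{-1}(\mathbb Ef(x^+)-f(x))$. The normal error and the generator error are

$$\mathcal R_\perp(x)=\mathsf d(x),\qquad \mathcal R_{\rm gen}(x;g)=|\mathcal Lu_g(\pi(x))-\mathcal L_h(u_g\circ\pi)(x)|.$$

We write $\mathbb E_\nu$ for integration over $x\sim\nu$.

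## 3 STATIONARY ACCURACY WITHOUT A LANDING THRESHOLD

### 3.1 Error bounds for the three schemes

The constants $h_0$ and $C$ below depend only on $d,\mathcal M,U,\beta$, the class $\mathcal F$, and the fixed parameters of Assumption 2. They do not depend on $h$, $\ell$ or the four geometric errors.

**Theorem 3** (Stationary accuracy). *Under Assumptions 1 and 2, there are $h_0,C>0$ with the following property. For $0<h\le h_0$, each scheme maps $\mathcal K$ into itself and has an invariant law there. Every such law $\nu$ satisfies the following upper bounds.*

| Scheme | $\mathbb E_\nu\mathcal R_\perp$ | $\sup_{g\in\mathcal F}\mathbb E_\nu\mathcal R_{\rm gen}$ and $\operatorname{dist}_{\mathcal F}(\nu,\mu)$ |
|---|---|---|
| $\pi$ | $\varepsilon_\pi$ | $C(\varepsilon+h+\varepsilon_\pi/h)$ |
| HL | $\varepsilon_\pi+C(\ell^{-1/2}+\ell^{-1})(\varepsilon+\sqrt h)$ | $C(\varepsilon+h+\ell\varepsilon_\pi+\mathbb E_\nu\mathcal R_\perp)$ |
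| IIL | $\varepsilon_\pi+C(\ell^{-1/2}+\ell^{-1})(\varepsilon+h)$ | $C(\varepsilon+h+\ell\varepsilon_\pi+\mathbb E_\nu\mathcal R_\perp)$ |

Appendices A–D contain the complete proof.

### 3.2 Recovering the original statement

The first row is the original bound for the $\pi$-scheme. For the other two rows, put $\eta=\varepsilon+\ell\varepsilon_\pi$. This is the quantity called $\eta_{H,\ell}$ or $\eta_{\mathrm{II},\ell}$ in Anonymous (2026).

**Corollary 4** (Original form). *Let $a=\frac12$ for HL and $a=1$ for IIL. Fix any $c>0$. In the setting of Theorem 3, if $\ell>c$, then*

$$\begin{aligned}\mathbb E_\nu\mathcal R_\perp&\le C_c\,\ell^{-1/2}(\eta+h^a),\\ \sup_{g\in\mathcal F}\mathbb E_\nu\mathcal R_{\rm gen}+\operatorname{dist}_{\mathcal F}(\nu,\mu)&\le C_c\big[\eta+h+\ell^{-1/2}(\eta+h^a)\big],\end{aligned}$$

*where $C_c$ depends only on $C$ and $c$.*

Theorems 33 and 34 of Anonymous (2026) assert these bounds for some threshold $c$. They have the larger factor $(\ell-c)^{-1/2}$ and an additional nonnegative cutoff term, and they also assume a fixed cap on $\ell$ and small geometric errors. Both theorems therefore follow.

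**Remark 5** (Source of the simplification). Expanding $\mathsf r$ about $x$ leaves the noise term $t\,D\mathsf r(x)A$. The original proof bounds its mean square by $Ch\,\mathsf d(x)^2$, which is of the same order as the contraction and must be dominated by it. In (3) the corresponding term is $t\,D\mathsf r(p)A=0$. Lemmas 9–11 below replace the twelve statements numbered 21–32 in the original. We also need no shape operator, no derivative identities for $\mathsf r$ away from $\mathcal M$, and no Gaussian concentration.

## 4 CONCLUSION

Taking the same step from the nearest manifold point separates the landing contraction from the error that the step creates. The stationary accuracy theorem then follows from one Taylor expansion, one quadratic inequality and the Poisson equation. The bounds for the two landing schemes differ through a single term, $n+\mathrm{II}_p(v,v)$, which has mean zero for HL and vanishes identically for IIL.

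## A LOCALIZATION

Fix $x\in\mathcal K$. Since $y-p=(1-\ell h)(x-p)+\ell h(\hat p-p)$,

$$\|y-p\|\le(1-\ell h)\,\mathsf d(x)+\ell h\,\varepsilon_\pi. \tag{6}$$

The next lemma keeps the whole step inside the closed ball $\bar{\mathbb B}(p,\tau_\star)$, which is a convex subset of $\mathcal K$.

**Lemma 6** (Confinement). *There is $h_0\in(0,1]$ such that, for all $h\le h_0$, $x\in\mathcal K$ and $\xi\in\mathbb R^d$,*

$$\|y-p\|+t\|\hat A\|+t^2\big(\|\hat B\|+\|B\|\big)\le\tau_\star.$$

*Each scheme maps $\mathcal K$ into itself and has an invariant law. For the $\pi$-scheme, $\mathsf d(x^+)\le\varepsilon_\pi$.*

*Proof.* If $t=0$, the inequality follows from (6). If $t>0$, then $\theta>0$, so $\|y-\hat p\|\le\|x-\hat p\|<\rho_1$. Hence $\|y-p\|\le\rho_1+\varepsilon_{\pi,0}$. The remaining terms sum to at most $C(\omega+\omega^2)$, where

$$\omega=t(1+\|\xi\|)\le\sqrt h\,(1+\sqrt d)+h^{1/2-\gamma}.$$

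For small $h$, this sum is below $\tau_\star-\rho_1-\varepsilon_{\pi,0}$.

Thus $y+S\in\mathcal K$. For the $\pi$-scheme, Assumption 2 at the point $y+S$ gives $\|x^+-\pi(y+S)\|\le\varepsilon_\pi$. So $x^+\in\mathcal K$ for all three schemes.

For fixed $\xi$, the map $x\mapsto x^+$ is continuous, so the kernel is Feller by dominated convergence. A Feller kernel on a compact metric space has an invariant law, by the Krylov–Bogolyubov theorem. □

From now on $h\le h_0$.

## B GEOMETRIC IDENTITIES AND THE POISSON EQUATION

For a scalar- or vector-valued $C^2$ function $F$ on $\mathcal T_\tau$, define

$$Q_F=DF(p)B+\tfrac12D^2F(p)[A,A].$$

This is the coefficient of $s^2$ in the expansion of $F(p+sA+s^2B)$. We need it for two functions.

**Lemma 7** (Second-order coefficients). *For $\mathsf r=\mathrm{id}-\pi$ and $u\in C^2(\mathcal M)$,*

$$D\mathsf r(p)A=0,\qquad Q_{\mathsf r}=\beta^{-1}\big(n+\mathrm{II}_p(v,v)\big),\qquad \mathbb EQ_{u\circ\pi}=\mathcal Lu(p).$$

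*In particular, $Q_{\mathsf r}=0$ for IIL and $\mathbb EQ_{\mathsf r}=0$ for HL.*

*Proof.* Differentiating $\pi\circ\pi=\pi$ twice at $p$ along a tangent vector $w$ gives $P\,D^2\pi(p)[w,w]=0$. So $D^2\pi(p)[w,w]$ is normal, and by (4) it equals $-\mathrm{II}_p(w,w)$. Also $D\mathsf r(p)=N(p)$, the vector $A$ is tangent, and $n$ is normal. This gives the first two identities.

Let $f=u\circ\pi$. Then

$$Df(p)B=\langle\nabla_{\mathcal M}u,PB\rangle=-\langle\nabla_{\mathcal M}u,\nabla_{\mathcal M}U\rangle.$$

At $s=0$, the curve $s\mapsto\pi(p+sw)$ has velocity $w$ and normal acceleration, hence zero covariant acceleration. Therefore $D^2f(p)[w,w]=\operatorname{Hess}_{\mathcal M}u(w,w)$.

Finally, $v$ is a standard Gaussian vector in $T_p\mathcal M$, so the mean of a quadratic form in $v$ is its trace. Thus $\mathbb E\,\frac12D^2f(p)[A,A]=\beta^{-1}\Delta_{\mathcal M}u(p)$ and $\mathbb E\,\mathrm{II}_p(v,v)=-H(p)$. □

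We quote the following from classical elliptic theory (Aubin, 1998, Chapters 3–4; Gilbarg & Trudinger, 2001, Chapters 6 and 8).

**Fact 8** (Poisson equation). *Let $\mathcal M$ be a compact, connected Riemannian manifold without boundary, with metric and potential $U$ of class $C^{3,\alpha}$. For each $\phi\in C^{2,\alpha}(\mathcal M)$, there is a unique $u\in C^{4,\alpha}(\mathcal M)$ with $\mathcal Lu=\phi-\mu(\phi)$ and $\mu(u)=0$. It satisfies $\|u\|_{C^{4,\alpha}}\le C\|\phi\|_{C^{2,\alpha}}$.*

Under Assumption 1, the induced metric, $U$ and $\pi$ are $C^4$. The restrictions $g|_{\mathcal M}$, $g\in\mathcal F$, are bounded in $C^{2,\alpha}(\mathcal M)$. Fact 8 and the chain rule therefore give

$$\sup_{g\in\mathcal F}\|u_g\circ\pi\|_{C^4(\mathcal K)}\le C. \tag{7}$$

## C ONE EXPANSION AND ITS TWO APPLICATIONS

### C.1 The one-step expansion

We measure a one-step error $Z=Z(\xi)$ in the norm

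$$\|Z\|_h=h^{-1}\|\mathbb EZ\|+h^{-1/2}\|Z\|_{L^2}.$$

Since $h\le1$,

$$\|Z\|_h\le2h^{-1}\|Z\|_{L^2}\ \text{ always},\qquad \|Z\|_h=h^{-1/2}\|Z\|_{L^2}\ \text{ if }\mathbb EZ=0. \tag{8}$$

Note that $t$ and $B$ are even functions of $\xi$, that $A$ and $\hat A$ are odd, and that $y$ does not depend on $\xi$. No symmetry of $\hat B$ is assumed.

**Lemma 9** (One-step expansion). *Let $F$ be a scalar- or vector-valued $C^4$ function on $\mathcal T_\tau$, and let $z\in\{p,y\}$. Then*

$$F(z+S)-F(z)=t\,DF(p)A+h\theta^2Q_F+Z,$$

*where $\|Z\|_h\le C\|F\|_{C^4(\mathcal K)}\big(\varepsilon+h+\|z-p\|\big)$.*

*Proof.* Normalize $\|F\|_{C^4(\mathcal K)}=1$ and put $\delta=\varepsilon+h+\|z-p\|$. In this proof, $O(b)$ denotes a quantity of norm at most $Cb(1+\|\xi\|)^C$. Its $L^2$ norm is then at most $Cb$.

The vectors $A,\hat A,B$ are $O(1)$. Assumption 2 and the Lipschitz bound for $\nabla U$ on $\bar{\mathbb B}(p,\tau_\star)$ give

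$$\hat A-A=O(\varepsilon),\qquad\|\hat B-B\|_{L^2}\le C\varepsilon.$$

Let $\psi(s)=F(z+s\hat A+s^2B)$ for $0\le s\le t$. By Lemma 6, the arguments of $F$ here and the point $z+S$ all lie in $\bar{\mathbb B}(p,\tau_\star)$. By the mean value theorem and $t^2\le h$,

$$Z_0:=F(z+S)-\psi(t)\quad\text{satisfies}\quad\|Z_0\|_{L^2}\le h\|\hat B-B\|_{L^2}\le Ch\varepsilon.$$

Since $\psi^{(4)}=O(1)$ on $[0,t]$, Taylor's theorem gives

$$\psi(t)-F(z)=tc_1+t^2c_2+t^3c_3+O(h^2),$$

where

$$\begin{aligned}c_1&=DF(z)\hat A&&=DF(p)A+O(\delta),\\ c_2&=DF(z)B+\tfrac12D^2F(z)[\hat A,\hat A]&&=Q_F+O(\delta),\\ c_3&=D^2F(z)[\hat A,B]+\tfrac16D^3F(z)[\hat A,\hat A,\hat A]&&=O(1).\end{aligned}$$

The right-hand estimates use that $DF$ and $D^2F$ are Lipschitz on the ball.

Next, $t^2=h\theta^2$ unless $\|\xi\|>h^{-\gamma}$, and in that case $1<h\|\xi\|^{1/\gamma}$. Hence $|t^2-h\theta^2|\le h^2\|\xi\|^{1/\gamma}$, and so $t^2c_2=h\theta^2Q_F+O(h\delta)$. Altogether,

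$$Z=\big[t(c_1-DF(p)A)+t^3c_3\big]+\big[Z_0+O(h\delta)\big].$$

The first bracket is odd in $\xi$, so it has mean zero. Its $L^2$ norm is at most $C\sqrt h\,\delta$. The second bracket has $L^2$ norm at most $Ch\delta$. By (8), $\|Z\|_h\le C\delta$. □

### C.2 Distance to the manifold

**Lemma 10** (Stationary distance). *Let $a=\frac12$ for HL and $a=1$ for IIL. Every invariant law $\nu$ of either scheme satisfies*

$$\nu(\mathsf d^2)^{1/2}\le\varepsilon_\pi+C(\ell^{-1/2}+\ell^{-1})(\varepsilon+h^a).$$

*Proof.* Apply Lemma 9 with $F=\mathsf r$ and $z=p$. Since $\mathsf r(p)=0$ and $D\mathsf r(p)A=0$,

$$\mathsf r(p+S)=h\theta^2Q_{\mathsf r}+Z,\qquad\|Z\|_h\le C(\varepsilon+h).$$

By Lemma 7, the first term vanishes for IIL. For HL it has mean zero and $L^2$ norm at most $Ch$, so its $\|\cdot\|_h$ norm is at most $C\sqrt h$. In both cases, uniformly in $x\in\mathcal K$,

$$\|\mathsf r(p+S)\|_h\le\kappa:=C(\varepsilon+h^a).$$

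Now square (3) and take expectations. Since $y-p$ is deterministic,

$$\begin{aligned}\mathbb E\,\mathsf d(x^+)^2&\le\|y-p\|^2+2h\kappa\|y-p\|+h\kappa^2\\&\le(1-\ell h)\,\mathsf d(x)^2+\ell h\,\varepsilon_\pi^2+2h\kappa\big(\mathsf d(x)+\varepsilon_\pi\big)+h\kappa^2.\end{aligned}$$

The second line uses (6) and convexity of the square.

Put $m=\nu(\mathsf d^2)^{1/2}$ and integrate against $\nu$. The left side becomes $m^2$ by invariance, and $\nu(\mathsf d)\le m$. Dividing by $\ell h$ and rearranging gives

$$(m+\varepsilon_\pi)\,(m-\varepsilon_\pi-2\kappa/\ell)\le\kappa^2/\ell.$$

The second factor is at most the first, so it cannot exceed $\kappa/\sqrt\ell$. Hence $m\le\varepsilon_\pi+2\kappa/\ell+\kappa/\sqrt\ell$. □

### C.3 Generator error

**Lemma 11** (Generator consistency). *Let $\lambda=\ell$ for HL and IIL, and $\lambda=1/h$ for the $\pi$-scheme. For all $x\in\mathcal K$ and $g\in\mathcal F$,*

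$$\mathcal R_{\rm gen}(x;g)\le C\big(\varepsilon+h+\lambda\varepsilon_\pi+\mathsf d(x)\big).$$

*Proof.* Let $f=u_g\circ\pi$, and apply Lemma 9 with $F=f$ and $z=y$. The term $t\,Df(p)A$ is odd, and $\|y-p\|\le\mathsf d(x)+\varepsilon_\pi$ by (6). Taking expectations and using Lemma 7 and (7), we obtain

$$\Big|\frac{\mathbb Ef(y+S)-f(y)}h-\theta^2\mathcal Lu_g(p)\Big|\le C\big(\varepsilon+h+\mathsf d(x)\big). \tag{9}$$

If $\mathsf d(x)\le\rho_0/2$, then $\|x-\hat p\|\le\rho_0$ and $\theta=1$. Hence $1-\theta^2\le2\,\mathsf d(x)/\rho_0$ for every $x$. Since $|\mathcal Lu_g|\le2$, inequality (9) also holds with $\theta^2$ replaced by $1$.

It remains to show that $f(x^+)-f(x)$ and $f(y+S)-f(y)$ differ by at most $Ch\lambda\varepsilon_\pi$. By (7), $f$ is $C$-Lipschitz on every closed ball of radius $\tau_\star$ centered on $\mathcal M$.

*Landing schemes.* Here $x^+=y+S$. The point $y_0=p+(1-\ell h)(x-p)$ lies on the segment from $x$ to its nearest point $p$. So $\pi(y_0)=p$ and $f(y_0)=f(x)$. Since $\|y-y_0\|\le\ell h\varepsilon_\pi$, we get $|f(y)-f(x)|\le C\ell h\varepsilon_\pi$.

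*Hard projection.* Here $y=x$. We have $f(y+S)=f(\pi(y+S))$ and $\|x^+-\pi(y+S)\|\le\varepsilon_\pi$. So $|f(x^+)-f(y+S)|\le C\varepsilon_\pi$. □

## D PROOF OF THE MAIN THEOREM

*Proof of Theorem 3.* Lemma 6 gives invariance of $\mathcal K$ and existence of an invariant law. Let $\nu$ be any such law. The bounds on $\mathbb E_\nu\mathcal R_\perp$ follow from Lemma 6 for the $\pi$-scheme, and from Lemma 10 and Jensen's inequality for the other two. Integrating Lemma 11 gives the bounds on $\mathbb E_\nu\mathcal R_{\rm gen}$.

For the weak bias, let $g\in\mathcal F$. Invariance gives $\nu(\mathcal L_h(u_g\circ\pi))=0$. The Poisson equation gives $g\circ\pi-\mu(g)=(\mathcal Lu_g)\circ\pi$. Therefore

$$\nu(g)-\mu(g)=\nu(g-g\circ\pi)+\nu\big((\mathcal Lu_g)\circ\pi-\mathcal L_h(u_g\circ\pi)\big).$$

The segment from $x$ to $\pi(x)$ lies in $\mathcal K$, where $\|\nabla g\|\le1$. So $|g-g\circ\pi|\le\mathsf d$, and

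$$\operatorname{dist}_{\mathcal F}(\nu,\mu)\le\mathbb E_\nu\mathcal R_\perp+\sup_{g\in\mathcal F}\mathbb E_\nu\mathcal R_{\rm gen}.$$

This gives the remaining bounds. □

*Proof of Corollary 4.* For $\ell>c$ we have $\ell^{-1}\le c^{-1/2}\ell^{-1/2}$. Since $\sqrt\ell\le1+\ell$, we also have $\varepsilon_\pi\le\ell^{-1/2}(1+\ell)\varepsilon_\pi\le\ell^{-1/2}\eta$. Substituting these inequalities and $\varepsilon\le\eta$ into Theorem 3 gives both bounds. □
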